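\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\re}{Re}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}

\title{A Short Proof of Petz Rigidity\\
for Geodesic Quantum $f$-Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

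\begin{abstract}
The geodesic quantum $f$-divergences $D_f^t$ of Capel and Costa Rico run
from the standard $f$-divergence at $t=0$ to the maximal one at $t=1$.
For invertible states in finite dimension and operator-convex $f$, they
proved that $D_f^t$ satisfies data processing. They also proved that, if
$t<1$ and the representing measure of $f$ has large enough support, then
equality holds exactly when the Petz map recovers the states.

We give a short proof of both results. Completing one square yields data
processing, with a remainder whose vanishing is an intertwining relation
for the Stinespring isometry of the channel. That relation makes two
positive operators agree on an invariant subspace. Their square roots then
agree there too, which says that the two states have the same Petz map.
Petz's sufficiency theorem is not used; its invertible finite-dimensional
form is the case $t=0$. The equality conditions at $t=1$ and for quadratic
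generators, and the description of invertible geodesic quantum Markov
chains, follow from the same remainder.
\end{abstract}

\section{Introduction}

A classical statistic preserves the Kullback--Leibler divergence of two
strictly positive distributions exactly when it is sufficient for them
\cite{KL}. For quantum states, the corresponding statement depends on which
extension of the divergence is chosen. Petz showed that a channel preserves
the Umegaki relative entropy of two states if and only if another channel
recovers both \cite{Petz88,Petz03}. The same is true of the standard
$f$-divergences under a support condition on the representing measure of
$f$ \cite{HMPB}, and some such condition is needed
\cite[Example~1]{Jencova}. Preservation of the Belavkin--Staszewski (BS)
relative entropy \cite{BS}, or of another maximal $f$-divergence, is a
strictly weaker property \cite{HM,BC,BCCJ}.

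Capel and Costa Rico \cite{CC} connected these two theories by a path of
divergences $D_f^t$, $0\le t\le1$, which Buscemi has since derived from a
classical variational principle \cite{Buscemi}. They proved the
data-processing inequality (DPI) along the path. Their rigidity theorem
states that, under the support condition, the equality cases stay equal to
Petz's for all $t<1$ and change only at $t=1$.

Their proof is the only one we know for $0<t<1$. It obtains the DPI from
the operator Jensen inequality and derives moment identities from a
separate resolvent estimate. It then writes the moments as ordered products
along a modular orbit and isolates the factors by taking quotients in a
one-sided multiplicative domain. Two Vandermonde arguments and a
telescoping product lead to a cocycle identity, to which Petz's theorem is
applied. Here we obtain the DPI and the required identities from a single
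estimate, and we replace all the later steps by an invariant-subspace
argument of a few lines.

\paragraph{Standing convention.}
Hilbert spaces are finite dimensional, $\rho$ and $\sigma$ are invertible
states on $\cH$, and $\Phi:\cB(\cH)\to\cB(\cK)$ is completely positive and
trace preserving. We write $\rho'=\Phi(\rho)$ and $\sigma'=\Phi(\sigma)$,
and a prime on any other object means that it is built from
$(\rho',\sigma')$. All outputs of $\Phi$ live on the common support of
$\rho'$ and $\sigma'$, so we may and do assume that these two states are
invertible.

\subsection{Main results}

\noindent\textbf{Definitions.}
For $t\in[0,1]$ and $f:(0,\infty)\to\mathbb R$, the geodesic $f$-divergence
of \cite{CC} is
\[
 D_f^t(\rho\Vert\sigma)
 =\big\langle\sigma^{1/2},f(\Gamma_t)\sigma^{1/2}\big\rangle_{\rm HS},
 \qquad
 \Gamma_t(X)=\rho^{1-t}X\sigma^{-1/2}\rho^t\sigma^{-1/2}.
\]
For $f(\lambda)=\lambda\log\lambda$ it is the Umegaki relative entropy $D$
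at $t=0$ and the BS relative entropy at $t=1$. The DPI deficit and the Petz
map of $\sigma$ are
\[
 \delta_f^t=D_f^t(\rho\Vert\sigma)-D_f^t(\rho'\Vert\sigma'),
 \qquad
 \cP_\sigma(x)
 =\sigma^{1/2}\Phi^*\big(\sigma'^{-1/2}x\sigma'^{-1/2}\big)\sigma^{1/2}.
\]
The map $\cP_\sigma$ is a channel, and $\cP_\sigma(\sigma')=\sigma$.

\medskip
\noindent\textbf{Data processing and rigidity.}
We reprove \cite[Theorems~6.2 and~7.9]{CC} in Theorems~\ref{thm:dpi}
and~\ref{thm:rigidity}. For $f$ operator convex on $(0,\infty)$, one has
$\delta_f^t\ge0$ for all $t\in[0,1]$. If in addition $t<1$ and $f$
satisfies the support condition \eqref{eq:determining}, then
\[
 \boxed{\ \delta_f^t=0
 \quad\Longleftrightarrow\quad \rho=\cP_\sigma(\rho')
 \quad\Longleftrightarrow\quad
 D(\rho\Vert\sigma)=D(\rho'\Vert\sigma').\ }
\]
The proof needs two analytic facts: the integral representation of
operator-convex functions and Hadamard's three-lines theorem. It also
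allows the support condition to be weakened (Remark~\ref{rem:support}).

\medskip
\noindent\textbf{The endpoint and quantum Markov chains.}
For $t=1$ and non-affine operator-convex $f$, and for any $t$ and quadratic
$f$, equality is instead equivalent to
$\rho=\Phi^*(\rho'\sigma'^{-1})\sigma$ (Proposition~\ref{prop:BS}). Taking
$\Phi$ to be a partial trace gives the classification of invertible
geodesic quantum Markov chains found in \cite{CC}
(Corollary~\ref{cor:markov}).

\section{Preliminaries}

\subsection{Channels and weighted norms}

Fix a Stinespring isometry $V:\cH\to\cK\otimes\cE$ of $\Phi$. We let
$x\in\cB(\cK)$ act on $\cK\otimes\cE$ as $x\otimes I$, so that
$\Phi^*(x)=V^*xV$. For operators $Y,X$ from $\cH$ to a common Hilbert
space, put $\langle Y,X\rangle_\sigma=\Tr(\sigma Y^*X)$, with norm
$\|\cdot\|_\sigma$. The unweighted Hilbert--Schmidt norm is $\|\cdot\|_2$.
For $x\in\cB(\cK)$ and $X\in\cB(\cH)$, the definitions give
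\begin{equation}\label{eq:norms}
 \|xV\|_\sigma=\|x\|_{\sigma'},\qquad
 \|VX\|_\sigma=\|X\|_\sigma,\qquad
 \langle xV,VX\rangle_\sigma=\langle\Phi^*(x),X\rangle_\sigma .
\end{equation}

\subsection{The geodesic operator in the weighted inner product}

The map $X\mapsto X\sigma^{1/2}$ is a unitary from
$(\cB(\cH),\langle\cdot,\cdot\rangle_\sigma)$ to the Hilbert--Schmidt
space. Under it, $\sigma^{1/2}$ corresponds to $I$ and $\Gamma_t$
corresponds to
\[
 T(X)=\rho^{1-t}X\rho^t\sigma^{-1}.
\]
Since $\langle X,TX\rangle_\sigma=\|\rho^{(1-t)/2}X\rho^{t/2}\|_2^2$, the
operator $T$ is positive definite for the weighted inner product. For a
function $g$ on $(0,\infty)$ we set
\[
 X_g=g(T)I\in\cB(\cH),\qquad x_g=g(T')I\in\cB(\cK).
\]
Then $D_f^t(\rho\Vert\sigma)=\langle I,f(T)I\rangle_\sigma
=\Tr(\sigma X_f)$, and hence
\begin{equation}\label{eq:deficit}
 \delta_f^t=\Tr\big[\sigma\,(X_f-\Phi^*(x_f))\big].
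\end{equation}
Note that $TI=\rho\sigma^{-1}$. In particular
$\langle I,TI\rangle_\sigma=1$, so affine generators have zero deficit.

\subsection{Operator-convex generators}

For $u\in[0,1]$ and $\lambda>0$, let
\[
 r_u(\lambda)=\frac{\lambda-1}{1-u+u\lambda},\qquad
 q_u(\lambda)=\frac{(\lambda-1)^2}{1-u+u\lambda}.
\]
Every operator-convex $f:(0,\infty)\to\mathbb R$ has the form
\begin{equation}\label{eq:representation}
 f(\lambda)=f(1)+f'(1)(\lambda-1)
 +\int_{[0,1]}q_u(\lambda)\,\mathrm d\nu_f(u)
\end{equation}
for a unique finite positive measure $\nu_f$. This is the representation in
\cite{LR} and \cite[Theorem~5.1]{FHR}, with the kernel
$(\lambda-1)^2/(\lambda+s)$ placed at $u=1/(1+s)$ and the quadratic term at
$u=0$. Put $S_f=\supp\nu_f\cap[0,1)$. For given $\rho,\sigma,\Phi,t$, we
say that $f$ is \emph{equality determining} if
\begin{equation}\label{eq:determining}
 |S_f|\ge|\spec\Gamma_t\cup\spec\Gamma_t'|.
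\end{equation}

In \cite{CC}, this condition is imposed on the support of the measure
$\mu_f$ that represents an operator-convex function on $[0,\infty)$ through
the kernels
\[
 \frac{\lambda}{1+s}-\frac{\lambda}{\lambda+s}
 =\frac{\lambda-1}{(1+s)^2}+\frac{s}{(1+s)^3}\,q_{1/(1+s)}(\lambda),
 \qquad s>0.
\]
The identity shows that $|S_f|\ge|\supp\mu_f|$. Thus \eqref{eq:determining}
covers every generator that is equality determining in the sense of
\cite{CC}.

If $f''(\lambda)=c\lambda^{\alpha-2}$ with $c>0$ and $-1<\alpha<2$, then
$q_u''(\lambda)=2(1-u+u\lambda)^{-3}$ and the beta integral give
$\mathrm d\nu_f\propto u^{1-\alpha}(1-u)^\alpha\,\mathrm du$. So
\eqref{eq:determining} always holds for $\lambda\log\lambda$, for
$\lambda^{-1/2}$, and for the R\'enyi generators $-\lambda^\alpha$
($0<\alpha<1$) and $\lambda^\alpha$ ($1<\alpha<2$).

\section{Data processing}

As in \cite{CC}, the starting point is the monotonicity form of Lieb's
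concavity theorem \cite{Lieb,Uhlmann,Petz86}. We include its standard
interpolation proof.

\begin{lemma}[Lieb--Uhlmann inequality]\label{lem:lieb}
For $t\in[0,1]$ and $x\in\cB(\cK)$,
\[
 \langle\Phi^*(x),T\Phi^*(x)\rangle_\sigma\le\langle x,T'x\rangle_{\sigma'}.
\]
\end{lemma}

\begin{proof}
For $y\in\cB(\cK)$ we have
$\|\Phi^*(y)\rho^{1/2}\|_2\le\|yV\rho^{1/2}\|_2=\|y\rho'^{1/2}\|_2$.
Applied to $y^*$, this gives
$\|\rho^{1/2}\Phi^*(y)\|_2\le\|\rho'^{1/2}y\|_2$. The entire function
\[
 F(z)=\rho^{(1-z)/2}\,
 \Phi^*\big(\rho'^{(z-t)/2}x\rho'^{(t-z)/2}\big)\,\rho^{z/2}
\]
is bounded on the strip $0\le\re z\le1$. Imaginary powers are unitary, so
the two estimates give $\|F(z)\|_2\le\|\rho'^{(1-t)/2}x\rho'^{t/2}\|_2$ on
both boundary lines. By the three-lines theorem the bound holds at $z=t$.
Its square is the claim.
\end{proof}

We now complete a square, following the resolvent arguments of
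\cite{LR,JR,CV} and \cite[Lemma~6.6]{CC}. What matters is that the
remainder is measured in the dilation, as $xV-VX$. Its compression
$\Phi^*(x)-X$ would not show the multiplicative information that we need
later.

\begin{theorem}[Data processing with a remainder]\label{thm:dpi}
For every $t\in[0,1]$ and every operator-convex $f$ on $(0,\infty)$,
\begin{equation}\label{eq:remainder}
 \delta_f^t\ \ge\ \int_{[0,1]}(1-u)\,
 \big\|x_{r_u}V-VX_{r_u}\big\|_\sigma^2\,\mathrm d\nu_f(u)\ \ge\ 0 .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:representation}, it suffices to treat $f=q_u$. Put
$C=1-u+uT$, $X=X_{r_u}$, $x=x_{r_u}$ and $Y=\Phi^*(x)$. Since
$q_u(\lambda)=(1-u+u\lambda)\,r_u(\lambda)^2$, the input and output
divergences are $\langle X,CX\rangle_\sigma$ and
$\langle x,C'x\rangle_{\sigma'}$. Moreover $CX=\rho\sigma^{-1}-I$ and
$C'x=\rho'\sigma'^{-1}-I$, so
\[
 \langle Y,CX\rangle_\sigma=\Tr[Y^*(\rho-\sigma)]
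 =\Tr[x^*(\rho'-\sigma')]=\langle x,C'x\rangle_{\sigma'} .
\]
Using this and then \eqref{eq:norms}, we find
\begin{align*}
 \delta_{q_u}^t
 &=\langle X,CX\rangle_\sigma-2\re\langle Y,CX\rangle_\sigma
   +\langle x,C'x\rangle_{\sigma'}\\
 &=(1-u)\,\|xV-VX\|_\sigma^2
   +u\,\big[\langle X,TX\rangle_\sigma-2\re\langle Y,TX\rangle_\sigma
   +\langle x,T'x\rangle_{\sigma'}\big].
\end{align*}
By Lemma~\ref{lem:lieb}, the bracket is at least
$\langle X-Y,T(X-Y)\rangle_\sigma\ge0$.
\end{proof}

\section{Equality and recovery conditions}

\subsection{From equality to intertwining}

We pass from finitely many resolvents to all functions by interpolation, as
in \cite[Section~5]{HMPB}.

\begin{lemma}[Intertwining]\label{lem:intertwining}
Let $t\in[0,1]$, let $f$ be operator convex, and suppose that
$\delta_f^t=0$. Then
\begin{equation}\label{eq:intertwining}
 x_gV=VX_g
\end{equation}
for $g=r_u$, $u\in S_f$. If $f$ is equality determining, then
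\eqref{eq:intertwining} holds for every function $g$.
\end{lemma}

\begin{proof}
The integrand in \eqref{eq:remainder} is continuous and nonnegative, so it
vanishes on $\supp\nu_f$. This is the first claim.

For the second, let $m=|\spec T\cup\spec T'|$, choose distinct
$u_1,\dots,u_m\in S_f$, and put $d(\lambda)=\prod_j(1-u_j+u_j\lambda)$.
Relation \eqref{eq:intertwining} is linear in $g$ and holds for
$1,r_{u_1},\dots,r_{u_m}$. These $m+1$ functions are linearly independent,
because $r_u=1/(w+u)$ in the variable $w=1/(\lambda-1)$. Each has the form
$p/d$ with $p$ a polynomial of degree at most $m$, so they span all such
quotients. By Lagrange interpolation, any $g$ agrees with such a quotient
on $\spec T\cup\spec T'$.
\end{proof}

\subsection{Rigidity below the endpoint}

On the space of operators $W:\cH\to\cK\otimes\cE$, with the
Hilbert--Schmidt inner product, define
\[
 M_\rho(W)=\rho'^{-1}W\rho,\qquad M_\sigma(W)=\sigma'^{-1}W\sigma .
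\]
Each is a product of commuting positive definite left and right
multiplications. Hence both are positive definite, and
$M_\rho^z(W)=\rho'^{-z}W\rho^z$, $M_\sigma^z(W)=\sigma'^{-z}W\sigma^z$ for
$z\in\mathbb C$. The next lemma is the main step.

\begin{lemma}[Invariant subspace]\label{lem:subspace}
Let $0\le t<1$, and suppose that \eqref{eq:intertwining} holds for
$g(\lambda)=\lambda^n$, $n=0,1,2,\dots$. Then $M_\rho^zV=M_\sigma^zV$ for
all $z\in\mathbb C$.
\end{lemma}

\begin{proof}
Since $T^nI=\rho^{n(1-t)}(\rho^t\sigma^{-1})^n$, the hypothesis reads
\[
 \rho'^{\,n(1-t)}(\rho'^{\,t}\sigma'^{-1})^n\,V
 =V\rho^{n(1-t)}(\rho^t\sigma^{-1})^n .
\]
Moving the two outer factors to the opposite sides, we get
\[
 (\rho'^{\,t}\sigma'^{-1})^n\,V(\sigma\rho^{-t})^n
 =\rho'^{-n(1-t)}V\rho^{n(1-t)},
\]
that is,
\begin{equation}\label{eq:orbits}
 \big(M_\rho^{-t}M_\sigma\big)^nV=\big(M_\rho^{1-t}\big)^nV=:V_n,
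 \qquad n\ge0 .
\end{equation}
Therefore $M_\rho^{-t}M_\sigma V_n=V_{n+1}=M_\rho^{1-t}V_n$, and so
\[
 M_\sigma=M_\rho\quad\text{on}\quad
 \cW=\operatorname{span}\{V_n:n\ge0\}.
\]
The space $\cW$ is invariant under $M_\rho^{1-t}$. Because $t\ne1$, the
operator $M_\rho$ is a polynomial in $M_\rho^{1-t}$, so $\cW$ is invariant
under $M_\rho$ as well. Thus the positive operators $M_\rho$ and $M_\sigma$
restrict to the same operator on $\cW$, and so do their complex powers.
Finally, $V=V_0\in\cW$.
\end{proof}

\begin{theorem}[Petz rigidity]\label{thm:rigidity}
Let $0\le t<1$, and let $f$ be operator convex on $(0,\infty)$ and equality
determining. The following are equivalent:
\begin{enumerate}[label=\textnormal{(\roman*)},itemsep=1pt]
\item $D_f^t(\rho\Vert\sigma)=D_f^t(\rho'\Vert\sigma')$;
\item $\cP_\rho=\cP_\sigma$;
\item $\rho=\cP_\sigma(\rho')$;
\item $\delta_h^s=0$ for every operator-convex $h$ and every $s\in[0,1]$;
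\item $D(\rho\Vert\sigma)=D(\rho'\Vert\sigma')$;
\item $\rho^z\sigma^{-z}=\Phi^*(\rho'^{\,z}\sigma'^{-z})$ for every
$z\in\mathbb C$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). Lemmas~\ref{lem:intertwining} and~\ref{lem:subspace} give
$M_\rho^zV=M_\sigma^zV$ for all $z$. The case $z=1/2$ is (ii), since
\[
 \cP_\sigma(x)=\big(M_\sigma^{1/2}V\big)^*\,x\,\big(M_\sigma^{1/2}V\big)
\]
and likewise for $\rho$. For general $z$, the identity rearranges to
$\rho'^{\,z}\sigma'^{-z}V=V\rho^z\sigma^{-z}$, and multiplying by $V^*$
gives (vi).

Next, (ii) implies (iii) because $\cP_\rho(\rho')=\rho$. Under (iii), the
channel $\cP_\sigma$ maps $(\rho',\sigma')$ back to $(\rho,\sigma)$, so
Theorem~\ref{thm:dpi} for $\Phi$ and for $\cP_\sigma$ gives (iv). Condition
(iv) contains (i) and (v).

It remains to return from (v) and (vi). Condition (v) is (i) for $t=0$ and
$f(\lambda)=\lambda\log\lambda$. Taking the trace of (vi) against $\sigma$
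at $z=1/2$ gives (i) for $t=0$ and $f(\lambda)=-\lambda^{1/2}$. Both
generators are equality determining, so in either case (ii) follows from
the first paragraph.
\end{proof}

\begin{remark}[Likelihood ratios]\label{rem:likelihood}
The criteria of \cite[Theorem~7.2]{CC} also follow. Let $t\in[0,1]$ and let
$f$ be equality determining. If $\delta_f^t=0$, then
\eqref{eq:intertwining} and \eqref{eq:norms} give $X_g=\Phi^*(x_g)$ and
$\|X_g\|_\sigma=\|x_g\|_{\sigma'}$ for all $g$. These are the
functional-calculus and isometry conditions of \cite{CC}. For
$g(\lambda)=\lambda^{-1/2}$, the operator $X_g$ is the geodesic likelihood
ratio of \cite{CC}. Conversely, suppose that $X_g=\Phi^*(x_g)$ for this one
$g$. Then $\delta_g^t=0$ by \eqref{eq:deficit}. Since $\lambda^{-1/2}$ is
operator convex and equality determining, Lemma~\ref{lem:intertwining}
gives $X_h=\Phi^*(x_h)$ for all $h$, and hence $\delta_f^t=0$.
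\end{remark}

\begin{remark}[A weaker support condition]\label{rem:support}
In Lemma~\ref{lem:intertwining} and Theorem~\ref{thm:rigidity}, condition
\eqref{eq:determining} can be replaced by
\[
 |S_f|\ge m:=\min\{|\spec\Gamma_t|,|\spec\Gamma_t'|\}.
\]
Indeed, with this $m$ we still obtain \eqref{eq:intertwining} for all $p/d$
with $\deg p\le m$. Let $\chi$ be the minimal polynomial of $T$ or of $T'$,
whichever has degree $m$. One of $X_{\chi/d}$ and $x_{\chi/d}$ vanishes,
and so both do, by \eqref{eq:intertwining} and \eqref{eq:norms}. Given $g$,
take a polynomial that agrees with $gd$ on both spectra and write it as
$a\chi+p$ with $\deg p<m$. Then $X_g=a(T)X_{\chi/d}+X_{p/d}=X_{p/d}$, and
similarly $x_g=x_{p/d}$. Thus \eqref{eq:intertwining} holds for $g$.
\end{remark}

\subsection{The maximal endpoint and the quadratic generator}

At $t=1$, the orbit identity \eqref{eq:orbits} says only that
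$M_\rho V=M_\sigma V$. This weaker relation gives the BS equality class of
\cite[Theorem~3.34]{HM} and \cite[Theorem~4.2]{BC}.

\begin{proposition}[The BS class]\label{prop:BS}
Let $f$ be operator convex and not affine. Suppose that $t=1$, or that
$t\in[0,1]$ and $f$ is a quadratic polynomial. Then $\delta_f^t=0$ if and
only if $\rho\sigma^{-1}=\Phi^*(\rho'\sigma'^{-1})$.
\end{proposition}

\begin{proof}
Put $Z=\rho\sigma^{-1}$, which is similar to a positive definite matrix.
The quantity
\[
 D_{q_0}^t(\rho\Vert\sigma)=\|Z-I\|_\sigma^2=\Tr(\rho Z)-1
\]
does not depend on $t$, so we may take $t=1$ in both cases. Then $T$ is
right multiplication by $Z$, and $X_g=g(Z)$. We first show that
$\delta_f^1=0$ is equivalent to
\begin{equation}\label{eq:BS}
 Z'V=VZ .
\end{equation}
If \eqref{eq:BS} holds, then $f(Z')V=Vf(Z)$ by polynomial interpolation,
and $\delta_f^1=0$ by \eqref{eq:deficit}. Conversely, let $\delta_f^1=0$.
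If there is some $u\in S_f$, Lemma~\ref{lem:intertwining} gives
$r_u(Z')V=Vr_u(Z)$. As $r_u$ is injective, some polynomial $p$ satisfies
$p(r_u(\lambda))=\lambda$ on both spectra, and \eqref{eq:BS} follows. If
$S_f$ is empty, then $f$ is a positive multiple of $q_1$ up to an affine
term, and
\[
 D_{q_1}^1(\rho\Vert\sigma)=\Tr(\sigma Z^{-1})-1
 =D_{q_0}^1(\sigma\Vert\rho).
\]
The previous case, applied to $(\sigma,\rho)$, gives $Z'^{-1}V=VZ^{-1}$,
which is again \eqref{eq:BS}.

Finally, \eqref{eq:BS} implies $Z=\Phi^*(Z')$. In turn, the trace of
$Z=\Phi^*(Z')$ against $\rho$ gives $\delta_{q_0}^1=0$, and hence
\eqref{eq:BS}.
\end{proof}

\section{Geodesic quantum Markov chains}

Let $\rho_{ABC}$ and $\tau_C$ be invertible states. The one-sided,
two-sided and reverse conditional mutual informations of \cite{CC} are the
deficits $\delta_f^t$ of $\Phi=\Tr_A$ for the respective pairs
\[
 (\rho_{ABC},\ \rho_{AB}\otimes\tau_C),\qquad
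 (\rho_{ABC},\ \rho_{AB}\otimes\rho_C),\qquad
 (\rho_{AB}\otimes\tau_C,\ \rho_{ABC}).
\]
The state $\rho_{ABC}$ is a \emph{quantum Markov chain} if its conditional
mutual information $I(A;C\mid B)$ vanishes. It is a \emph{BS quantum Markov
chain} if $\rho_{ABC}=\rho_{AB}\rho_B^{-1}\rho_{BC}$. The second class is
strictly larger in general \cite[Example~4.1]{BCCJ}. We recover
\cite[Corollaries~8.10 and~8.11]{CC} as follows.

\begin{corollary}[Markov classes]\label{cor:markov}
Fix one of the three pairs and a non-affine operator-convex $f$.
\begin{enumerate}[label=\textnormal{(\alph*)},itemsep=1pt]
\item If $0\le t<1$ and $f$ is equality determining, the deficit vanishes
if and only if $\rho_{ABC}$ is a quantum Markov chain.
\item If $t=1$ or $f$ is quadratic, the deficit vanishes if and only if
$\rho_{ABC}$ is a BS quantum Markov chain.
\end{enumerate}
\end{corollary}

\begin{proof}
The second pair is a special case of the first. In (a), the third pair also
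reduces to the first, because Theorem~\ref{thm:rigidity}(ii) is symmetric
in the two states. The Umegaki deficit of the first pair is
$I(A;C\mid B)$, so Theorem~\ref{thm:rigidity}(v) gives the claim.

In (b), the condition of Proposition~\ref{prop:BS} for the first pair is
$\rho_{ABC}\rho_{AB}^{-1}\tau_C^{-1}=\rho_{BC}\rho_B^{-1}\tau_C^{-1}$. For
the third pair it is the same identity with both sides inverted. It is
equivalent to $\rho_{ABC}=\rho_{BC}\rho_B^{-1}\rho_{AB}$, whose adjoint is
the BS Markov condition.
\end{proof}

\section{Discussion}

Several ingredients of the proof come from earlier work. At $t=0$, treating
the DPI and its equality cases through quadratic forms is the approach of
\cite{LR,JR}; a recent account for partial traces is
\cite[Appendix~A]{LZ}. Coincidence of the two Petz maps is one of Petz's
own criteria for sufficiency \cite{Petz88}. For the Umegaki relative
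entropy, Yang \cite[Section~IV]{Yang} combines a recovery error and a
Schwarz defect into one sum of squares over Kraus operators, as we do in
\eqref{eq:remainder}. From \cite{CC} we take the use of the integer moments
$T^nI$, and the insight that rigidity holds because a nonzero power of a
modular operator determines that operator. The relation $xV=V\Phi^*(x)$
also appears there, as a description of the right multiplicative domain.

The simplification lies in how that relation is used. In \cite{CC} it
serves to show that the multiplicative domain is closed under products and
inverses, so that each moment can be split into factors and the factors
reassembled into a cocycle. Here the moments are never split. Moving
invertible factors across $V$ turns them into the identity
\eqref{eq:orbits} between two orbits of a single vector, and the Petz map
is read off from that vector. Thus Lemma~\ref{lem:subspace} takes the place
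of the four-step proof of \cite[Theorem~7.9]{CC} and of its appeal to
Petz's theorem. In addition, Theorem~\ref{thm:dpi} supplies at once what
the equality proof draws from the Jensen argument, the separate quadratic
estimate and the resolvent remainder of
\cite[Theorems~6.2 and~6.8]{CC}. Admitting the generator $\lambda^{-1/2}$
makes the propagation lemma \cite[Lemma~7.1]{CC} unnecessary.

\end{document}
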